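\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AF}{\mathcal{A}_F}

\title{A Short Proof of Yan's Sufficient Condition\\ for Full Implementation with Noisy Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{yan} gives a condition under which noisy signals about other agents' types make an incentive-compatible social choice function fully implementable. We give a short, self-contained proof of this theorem in its original setting: finite economic environments with private values and a full-support prior, pure strategies, and implementation at each signal realization separately. The proof rests on one inequality between posterior probabilities, which an explicit binary signal delivers in both of its realizations.
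\end{abstract}

\section{Introduction}

A mechanism with a good equilibrium may also have bad ones. The usual remedy is to let agents object, on terms that make objecting worthwhile only when the reports are false. Whether such terms exist depends on what the agents believe. Can a planner create them by telling some agents a little about the others? \citet{yan} shows that she sometimes can. His main theorem applies when each bad equilibrium of the direct mechanism that could not already be removed is assigned its own agent. That agent must have truth-telling as a dominant strategy, must be hurt by the lies at two suitably separated type profiles, and must not be needed against the remaining bad equilibria. We give a simpler proof of that theorem, with the same hypotheses and conclusion. Section~\ref{sec:model} lists the standing assumptions.

For intuition, think of an executive who relies on reports from her analysts. She suspects that a state $w$ is being reported as a state $w'$ whose outcome she likes less, and she asks the planner to exchange the two outcomes. If the analysts are honest, the exchange hurts her at $w$ and helps her only at $w'$. If they are lying, it helps her at $w$ and hurts her only at the states that are reported as $w$. Call $w'$ and these latter states the \emph{neighbors} of $w$. Her request is then unprofitable against honesty and profitable against the lie as soon as
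\[
\text{$w$ is more likely than all of its neighbors put together.}
\]

This inequality organizes the proof. Yan's separation conditions on the two profiles turn out to say exactly that they have no neighbor in common. So we can design a signal that names one of the two profiles, and almost never names a profile when the truth is one of its neighbors. Whichever profile is named then satisfies the inequality.

The original argument partitions the type profiles into two cells, expands the interim payoffs into sums over five groups of profiles, and compares these term by term for a sufficiently accurate signal. It needs a separate case for an informed agent who herself misreports. Here the comparison is a two-term identity, the noise level is explicit, and the extra case disappears because we build the exchange from the agent's true type. The original also relies on the canonical mechanism of \citet{jackson91}. We use a smaller mechanism and verify it in full, so no outside result is invoked.

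Section~\ref{sec:direct} reduces the problem to the equilibria of the direct mechanism. Section~\ref{sec:example} shows the signal at work in an example, and Section~\ref{sec:main} states the theorem. The Appendix contains the complete proof.

\paragraph{Related Literature} The theorem is due to \citet{yan}, whose proof is the only earlier one we know. We keep its division into two lemmas and three of its ideas: using a binary signal, exchanging two outcomes, and observing that informing an agent with a dominant strategy leaves the equilibria of the direct mechanism unchanged. Yan also explains informally that the exchange should work when a profile is likelier than those reported as it. Our contribution is the neighbor formulation, the signal it suggests, and the resulting short verification. Full Bayesian implementation goes back to \citet{PS86}, \citet{PS89} and \citet{jackson91}. Our Lemma~\ref{lem:mech} is a version of Jackson's sufficiency theorem, and we claim no novelty for it. Its mechanism combines the augmentation of a direct mechanism, as in \citet{MR90}, with an integer game of the kind used in \citet{maskin99}.

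\section{Model}\label{sec:model}

The model is that of \citet{yan}. The set of agents is $I=\{1,\dots,n\}$ with $n\ge3$. The outcome set $A$ and the type sets $\Theta_i$ are finite, and the prior $\mu$ on $\Theta=\prod_i\Theta_i$ has full support. When agent $i$ is understood, we write $t\in\Theta_i$ for her type, $z\in\Theta_{-i}$ for the types of the others, and $(t,z)$ for the state. Values are private: her utility from outcome $a$ is $u_i(a,t)$. The environment is \emph{economic}: for every state $\theta$ and outcome $a$, there are at least two agents $i$ for whom $a$ does not maximize $u_i(\cdot,\theta_i)$.

A \emph{belief system} $p$ gives each type $t$ of each agent $i$ a full-support distribution $p_i(\cdot\mid t)$ on $\Theta_{-i}$. We write $\E_t$ for the expectation over $z$ under this distribution. The \emph{prior beliefs} are $p_i(z\mid t)=\mu(z\mid t)$.

A mechanism consists of message sets $M_i$ and an outcome function $h:\prod_iM_i\to A$. An \emph{equilibrium at $p$} is a profile of pure strategies $s_i:\Theta_i\to M_i$ from which no type can profitably deviate under her belief. A social choice function (SCF) $F:\Theta\to A$ is \emph{fully implementable at $p$} if some mechanism has an equilibrium at $p$ and every such equilibrium $s$ satisfies $h\circ s=F$.

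A \emph{signal} for agent $i$ has finitely many realizations $x$, with likelihoods $\sigma_i(x\mid z)>0$. Each agent updates on her own signal, so a profile of realizations $(x_i)_{i\in I}$ induces the belief system
\begin{equation}\label{eq:bayes}
p_i(z\mid t)=\frac{\mu(t,z)\,\sigma_i(x_i\mid z)}{\sum_{z'}\mu(t,z')\,\sigma_i(x_i\mid z')}.
\end{equation}

\begin{defn}
An SCF is \textbf{fully implementable with respect to} $\{\sigma_i\}_{i\in I}$ if, for every profile of realizations, it is fully implementable at the beliefs \eqref{eq:bayes}.
\end{defn}

This is the notion in \citet{yan}, where signals are resolved first and each resulting game is analyzed separately. In particular, the mechanism may depend on the realizations.\footnote{We make no claim about a single mechanism that must also elicit privately observed realizations. Nor do we treat mixed strategies, which Yan discusses in a footnote by reference to \citet{SV10}.}

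\section{Full implementation and the direct mechanism}\label{sec:direct}

Fix an SCF $F$. In the \emph{direct mechanism}, agents report types and $F$ is applied to the reports. A strategy profile $\alpha=(\alpha_i:\Theta_i\to\Theta_i)_{i\in I}$ of this mechanism is called a \emph{deception}, and it is \emph{undesired} if $F\circ\alpha\neq F$. The SCF is \emph{incentive-compatible at $p$} if truthful reporting is an equilibrium at $p$. Truth-telling is \emph{dominant} for agent $i$ if
\[
u_i(F(t,z),t)\ge u_i(F(r,z),t)\qquad\text{for all } t,r\in\Theta_i \text{ and } z\in\Theta_{-i}.
\]

\begin{defn}
Fix a belief system $p$. A rule $y:\Theta_{-i}\to A$ is \textbf{admissible} for agent $i$ if
\[
\E_t\,u_i(y(z),t)\le\E_t\,u_i(F(t,z),t)\qquad\text{for all } t\in\Theta_i.
\]
Agent $i$ \textbf{undermines} an undesired deception $\alpha$ at $p$ if, for some admissible $y$ and some type $t$,
\[
\E_t\,u_i\big(y(\alpha_{-i}(z)),t\big)>\E_t\,u_i\big(F(\alpha_i(t),\alpha_{-i}(z)),t\big).
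\]
\end{defn}

\begin{lemma}\label{lem:mech}
Suppose that $F$ is incentive-compatible at a belief system $p$, and that every undesired equilibrium of the direct mechanism at $p$ is undermined at $p$ by some agent. Then $F$ is fully implementable at $p$.
\end{lemma}

The lemma does not require $p$ to come from a common prior, so it applies directly to the posteriors \eqref{eq:bayes}. At the prior beliefs, let $\AF$ denote the set of undesired equilibria of the direct mechanism, and let $\AF^u$ consist of those that some agent undermines. The role of the signals is to remove $\AF\setminus\AF^u$.

\section{An illustrative example}\label{sec:example}

We borrow the firm example of \citet{yan}; the proof does not depend on it. Two analysts each have type $H$ or $L$, and a CEO has a single type. The only member of $\AF\setminus\AF^u$ is the equilibrium in which both analysts always lie, which interchanges $HH$ with $LL$ and $HL$ with $LH$. The table gives Yan's prior and the CEO's payoffs, followed by our signal and its posteriors.

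\begin{center}
\begin{tabular}{lcccc}
\toprule
Analysts' types & $HH$ & $HL$ & $LH$ & $LL$\\
\midrule
Prior & $1/3$ & $1/6$ & $1/6$ & $1/3$\\
CEO's payoff under $F$ & $7$ & $6$ & $3$ & $1$\\
Likelihood of realization $0$ & $1/2$ & $1/2$ & $11/12$ & $1/12$\\
Posterior after $0$ & $12/31$ & $6/31$ & $11/31$ & $2/31$\\
Posterior after $1$ & $12/41$ & $6/41$ & $1/41$ & $22/41$\\
\bottomrule
\end{tabular}
\end{center}

The lie hurts the CEO at $HH$, whose only neighbor is $LL$, and at $HL$, whose only neighbor is $LH$. Under the prior, each of these profiles is exactly as likely as its neighbor, so neither exchange changes her expected payoff. Realization $0$ makes $LL$ unlikely. Exchanging the outcomes at $HH$ and $LL$ then costs her $60/31$ if the analysts are honest and earns her $60/31$ if they lie. Realization $1$ makes $LH$ unlikely, and exchanging the outcomes at $HL$ and $LH$ costs or earns her $15/41$ in the same way. She therefore undermines the lie after either realization.

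\section{The sufficient condition}\label{sec:main}

Fix an agent $i$ and a deception $\alpha$, and abbreviate $g=\alpha_{-i}$. Call $w\in\Theta_{-i}$ a \emph{witness} if
\[
u_i(F(t,w),t)\ge u_i(F(t,g(w)),t)\qquad\text{for all } t\in\Theta_i,
\]
with strict inequality for at least one $t$. In these terms, Definition~5 of \citet{yan} reads as follows.

\begin{defn}
Agent $i$ can \textbf{potentially undermine} $\alpha\in\AF$ if truth-telling is dominant for her and there are witnesses $w_0,w_1$ with
\begin{equation}\label{eq:sep}
w_0\ne w_1,\qquad g(w_0)\ne g(w_1),\qquad g(g(w_0))\ne w_1,\qquad g(g(w_1))\ne w_0.
\end{equation}
\end{defn}

Define the set of \emph{neighbors} of $w$ by
\[
N(w)=\{g(w)\}\cup g^{-1}(w).
\]
The sets $N(w_0)$ and $N(w_1)$ can meet in four ways: in a common preimage, in a common image, or in the image of one witness that is a preimage of the other (two ways). The conditions \eqref{eq:sep} exclude these in turn, so they say that $N(w_0)\cap N(w_1)=\varnothing$. Hence, with $\varepsilon=\frac12\min_\theta\mu(\theta)$, the following is a well-defined full-support signal with realizations $x\in\{0,1\}$:
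\begin{equation}\label{eq:signal}
\sigma_i(x\mid z)=
\begin{cases}
\varepsilon & \text{if } z\in N(w_x),\\
1-\varepsilon & \text{if } z\in N(w_{1-x}),\\
1/2 & \text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:signal}
If agent $i$ can potentially undermine $\alpha$, then she undermines $\alpha$ after each realization of the signal \eqref{eq:signal}.
\end{lemma}

Giving one such signal to each designated agent yields the main result.

\begin{theorem}[\citealp{yan}]\label{thm:main}
In the model of Section~\ref{sec:model}, let $F$ be incentive-compatible at the prior beliefs. Suppose there is a set $J\subseteq I$ such that
\begin{enumerate}
\item[(a)] each $\alpha\in\AF\setminus\AF^u$ can be potentially undermined by an agent $j(\alpha)\in J$, with different agents for different deceptions; and
\item[(b)] each $\alpha\in\AF^u$ is undermined at the prior beliefs by an agent outside $J$.
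\end{enumerate}
Then there are signals $\{\sigma_i\}_{i\in I}$ with respect to which $F$ is fully implementable.
\end{theorem}

\section{Conclusion}

Yan's theorem comes down to making a witness likelier than its neighbors. Two witnesses with no common neighbor let a binary signal do this in both realizations. The proof of Lemma~\ref{lem:signal} does not use that $\alpha$ is an equilibrium, and the signal depends on the prior only through its smallest probability. We have not asked how far the requirement of one agent per deception can be relaxed.

\appendix
\section{Appendix: Omitted proofs}

\noindent\textbf{Proof of Lemma \ref{lem:mech}.}
\begin{proof}
Agent $i$ sends either a \emph{report} $r_i\in\Theta_i$ or an \emph{objection} $(y_i,a_i,k_i)$, where $y_i$ is admissible for her, $a_i\in A$, and $k_i\in\mathbb N$. The outcome is
\begin{itemize}
\item $F(r)$ if nobody objects;
\item $y_i(r_{-i})$ if only agent $i$ objects;
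\item the outcome $a_i$ named by the objector with the largest $k_i$ if several agents object, with ties going to the lowest index.
\end{itemize}
Define the \emph{rule} of a message to be $F(r_i,\cdot)$ for a report and $y_i$ for an objection. Every message has an admissible rule, by incentive compatibility in the case of reports. When all the other agents send reports, the outcome is the rule of $i$'s message evaluated at $r_{-i}$.

\emph{Truthful reporting is an equilibrium.} Against truthful reports, any deviation yields $y(z)$ for an admissible $y$, and so is unprofitable.

\emph{Nobody objects in an equilibrium $s$.} Suppose agent $j$ objects at some state $\theta$. The environment is economic, so there is an agent $i\ne j$ for whom $h(s(\theta))$ is not a best outcome at $\theta_i$. Let type $\theta_i$ deviate to $(y,a,k)$, where $y$ is the rule of $s_i(\theta_i)$, $a$ is a best outcome for her, and $k$ exceeds the finitely many integers used in $s$. At profiles $z$ where no other agent objects, the outcome is unchanged. At all other profiles it becomes $a$. She never loses, and she strictly gains at $z=\theta_{-i}$, which has positive probability. This is a contradiction.\footnote{The mechanism can be made finite, in the spirit of the integer vectors in \citet{jackson91}. Let $T=\sum_i|\Theta_i|$ and $L=\{1,\dots,T^2+1\}$. Replace the integer by a pair $(\ell,S)$ with $\ell\in L$, $S\subseteq L$ and $|S|\le T$, and say that $(\ell,S)$ beats $(\ell',S')$ if $\ell'\in S$ and $\ell\notin S'$. Among several objectors, select the one who beats all the others, or the lowest-indexed one if nobody does. A strategy profile uses at most $T$ pairs. They are all beaten by $(\ell,S)$, where $S$ lists their first entries and $\ell$ lies in none of their sets. The proof needs nothing more.}

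\emph{Every equilibrium yields $F$.} By the previous step, an equilibrium consists of reports, so it is a deception $\alpha$ with outcome $F\circ\alpha$. Since every report is an available deviation, $\alpha$ is an equilibrium of the direct mechanism. If it were undesired, some agent would undermine it with a rule $y$, and one of her types would strictly gain by objecting with $y$. Hence $F\circ\alpha=F$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:signal}.}
\begin{proof}
Fix a realization $x$, let $w=w_x$, and write $P_t$ for the posterior of type $t$. A witness has $g(w)\ne w$, so $w\notin N(w)$ and $\sigma_i(x\mid w)\ge1/2$. For every $t$,
\[
\mu(t,w)\,\sigma_i(x\mid w)\ \ge\ \varepsilon\ >\ \varepsilon\sum_{z\in N(w)}\mu(t,z)\ =\ \sum_{z\in N(w)}\mu(t,z)\,\sigma_i(x\mid z).
\]
By \eqref{eq:bayes}, this gives
\begin{equation}\label{eq:key}
P_t(w)>P_t(N(w))\qquad\text{for all } t\in\Theta_i.
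\end{equation}

Put $v_t(z)=u_i(F(t,z),t)$ and $d_t=v_t(w)-v_t(g(w))\ge0$, and choose a type $\hat t$ with $d_{\hat t}>0$. Let $\pi$ be the permutation of $\Theta_{-i}$ that exchanges $w$ and $g(w)$ and fixes everything else, so that
\begin{equation}\label{eq:swap}
v_t(\pi(z))-v_t(z)=d_t\big(\mathbf 1[z=g(w)]-\mathbf 1[z=w]\big).
\end{equation}
We show that the rule $y(z)=F(\hat t,\pi(z))$ undermines $\alpha$.

Dominance gives $u_i(y(z),t)\le v_t(\pi(z))$. So \eqref{eq:swap}, \eqref{eq:key} and $g(w)\in N(w)$ imply that, for every $t$,
\[
\E_t\big[u_i(y(z),t)-v_t(z)\big]\ \le\ d_t\big(P_t(g(w))-P_t(w)\big)\ \le\ 0.
\]
Thus $y$ is admissible.

When the others play $g$, type $\hat t$ obtains $v_{\hat t}(\pi(g(z)))$ from $y$. By dominance, she obtains at most $v_{\hat t}(g(z))$ from reporting $\alpha_i(\hat t)$. Applying \eqref{eq:swap} at $g(z)$, her expected gain from $y$ is at least
\[
d_{\hat t}\big(P_{\hat t}[g(z)=g(w)]-P_{\hat t}[g(z)=w]\big)\ \ge\ d_{\hat t}\big(P_{\hat t}(w)-P_{\hat t}(N(w))\big)\ >\ 0.\qedhere
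\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
\begin{proof}
For each $\alpha\in\AF\setminus\AF^u$, give agent $j(\alpha)$ the signal \eqref{eq:signal} built from $\alpha$. By (a), nobody is assigned two signals. Leave all other agents uninformed. Fix a profile of realizations, and let $p$ be the induced belief system.

The direct mechanism has the same equilibria at $p$ as at the prior beliefs. Indeed, uninformed agents keep their beliefs. An informed agent $i$ has truth-telling as a dominant strategy, so under any full-support beliefs, $\beta_i$ is a best response to $\beta_{-i}$ if and only if
\[
u_i\big(F(\beta_i(t),\beta_{-i}(z)),t\big)=u_i\big(F(t,\beta_{-i}(z)),t\big)\qquad\text{for all } t,z,
\]
and this condition does not involve beliefs.

It follows that $F$ is incentive-compatible at $p$ and that the undesired equilibria at $p$ are the members of $\AF$. Those in $\AF^u$ are undermined at $p$ by (b), because agents outside $J$ keep their beliefs. The rest are undermined at $p$ by Lemma~\ref{lem:signal}. By Lemma~\ref{lem:mech}, $F$ is fully implementable at $p$.
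\end{proof}

\begin{thebibliography}{9}

\bibitem[Jackson(1991)]{jackson91}
Jackson, Matthew O. 1991. ``Bayesian Implementation.'' \emph{Econometrica} 59(2): 461--477.

\bibitem[Maskin(1999)]{maskin99}
Maskin, Eric. 1999. ``Nash Equilibrium and Welfare Optimality.'' \emph{Review of Economic Studies} 66(1): 23--38.

\bibitem[Mookherjee and Reichelstein(1990)]{MR90}
Mookherjee, Dilip, and Stefan Reichelstein. 1990. ``Implementation via Augmented Revelation Mechanisms.'' \emph{Review of Economic Studies} 57(3): 453--475.

\bibitem[Palfrey and Srivastava(1989)]{PS89}
Palfrey, Thomas R., and Sanjay Srivastava. 1989. ``Implementation with Incomplete Information in Exchange Economies.'' \emph{Econometrica} 57(1): 115--134.

\bibitem[Postlewaite and Schmeidler(1986)]{PS86}
Postlewaite, Andrew, and David Schmeidler. 1986. ``Implementation in Differential Information Economies.'' \emph{Journal of Economic Theory} 39(1): 14--33.

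\bibitem[Serrano and Vohra(2010)]{SV10}
Serrano, Roberto, and Rajiv Vohra. 2010. ``Multiplicity of Mixed Equilibria in Mechanisms: A Unified Approach to Exact and Approximate Implementation.'' \emph{Journal of Mathematical Economics} 46(5): 775--785.

\bibitem[Yan(2025)]{yan}
Yan, Eric. 2025. ``Information About Other Agents in Mechanism Design.'' arXiv:2407.00037, version of June 2025; first posted 2024.

\end{thebibliography}

\end{document}
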